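# Training Can Break Width–Depth Commutativity in Linear Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Hayou proved that the width and depth limits of a linear residual network commute during training when the weights are Gaussian. We determine exactly how far this assumption can be relaxed. Let the residual weights be i.i.d. copies of $X/\sqrt{\text{width}}$, where $X$ has mean zero and variance one. At initialization, nothing more is needed. After $k$ gradient steps, with or without clipping, the limits commute in probability **if and only if**
$$\mathbb P(|X|>t)=O(t^{-\alpha_k}),\qquad \alpha_k=4-\frac{8}{2k+3},$$
provided the limiting network has not already fitted its target exactly. For heavier power-law tails we find a critical depth, polynomial in the width, at which the output has a random limit given by a Volterra equation driven by stable noise. In one example, a single step yields the usual limit if depth dominates width, a random limit if they are proportional, and divergence if width is sent to infinity first. With clipping, a finite fourth moment gives commutativity in $\mathbb L_2$ at every step, and no lower moment does.

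## 1 Introduction

A large residual network has two natural size parameters, its width $n$ and its depth $L$. A scaling limit is most useful when it does not depend on their relative growth. For branches scaled by $L^{-1/2}$, this property was proved at initialization by Hayou and Yang [2], and during training of linear networks by Zhang and Hayou [1]. Both use Gaussian weights, which are exactly the increments of a matrix Brownian motion.

It is natural to ask whether Gaussianity is only a convenience. By Donsker's theorem, every centered law with unit variance produces the same Brownian motion as $L\to\infty$. The output at initialization also has the same joint limit for all such laws.

We show that training distinguishes these laws. We first give a finite-variance example in which one gradient step makes the limit depend on $L/n$. We then find, for every step $k$, the necessary and sufficient tail condition for commutativity, and identify the limit at the critical depth. The failure found in [1] concerns second moments and is cured by clipping. The failure here occurs in probability and survives clipping.

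The proof writes the output after $k$ steps in terms of products of at most $2k+1$ initial propagators. We approximate each propagator, in the Schatten norm of order $2k+1$, by a Gaussian propagator plus finitely many rank-one terms. We then compute the effect of those terms exactly.

**Related Work.** Commutativity is studied in [1, 2, 3], and the parameterization is Depth-$\mu$P [4]. For some other architectures the limit depends on $L/n$ already at initialization [5]. Trained networks with $1/L$ branches are treated in [6, 7] under sub-Gaussian assumptions. At fixed depth, width limits are universal for weights with all moments [8] or sub-Gaussian tails [9], and approximate message passing is universal under a fourth-moment tail condition [10]. Stable width limits are known for weights of infinite variance [11], whereas our weights have variance one. That a few large entries create outlying singular values below four moments is classical [12], and we borrow the resulting separation into large and small entries. From [1] we use the Volterra formulation and two Gaussian estimates, stated in Appendix C.

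## 2 Setup and Notation

### 2.1 Model and parameterization

Write $\langle u,v\rangle_n=u^\top v/n$. The network is
$$Y_\ell=A_\ell Y_{\ell-1},\qquad A_\ell=I+L^{-1/2}W_\ell,\qquad f_{n,L}=\langle\xi,Y_L\rangle_n .$$
The embedded input $Y_0\sim\mathcal N(0,q_0I_n)$, with $q_0>0$, and the readout $\xi\sim\mathcal N(0,I_n)$ are not trained. Our only change to the model of [1] is that
$$(W_\ell)_{ij}=n^{-1/2}X_{\ell ij},$$
where the $X_{\ell ij}$ are copies of a fixed variable $X$ with $\mathbb EX=0$ and $\mathbb EX^2=1$. All these variables are independent. Set $\bar F(t)=\mathbb P(|X|>t)$.

We write $|v|$ for the Euclidean norm, $\operatorname{tr}_n=n^{-1}\operatorname{Tr}$, and $\|Z\|_p=(\operatorname{tr}_n(Z^\top Z)^{p/2})^{1/p}$ for the normalized Schatten norm. Convergence in law is denoted by $\Rightarrow$.

### 2.2 Width–Depth Commutativity

A *path* is a sequence of pairs $(n,L)$ with $\min\{n,L\}\to\infty$. We use the two notions of [1].

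**Definition 1.** The limits *commute in probability* at step $k$ if the trained output $f^{(k)}_{n,L}$ converges in probability to one constant along all paths. They *commute in $\mathbb L_2$* if this convergence holds in mean square.

Since $\mathbb E|f^{(0)}_{n,L}|^2=q_0(1+1/L)^L/n$, both properties hold at $k=0$ for every $X$.

### 2.3 Training dynamics

Fix a target $y_\star$, a learning rate $\eta>0$ and a clipping radius $\tau\in(0,\infty]$. The value $\tau=\infty$ gives ordinary gradient descent (GD). At step $k$, layer $\ell$ receives the forward and backward vectors
$$y^{(k)}_\ell=A^{(k)}_{\ell-1}\cdots A^{(k)}_1Y_0,\qquad b^{(k)}_\ell=(A^{(k)}_L\cdots A^{(k)}_{\ell+1})^\top\xi .$$
Define
$$Q_{rk}(\ell)=\langle y^{(r)}_\ell,y^{(k)}_\ell\rangle_n,\qquad R_{rk}(\ell)=\langle b^{(r)}_\ell,b^{(k)}_\ell\rangle_n,\qquad J_k=\frac1L\sum_\ell Q_{kk}(\ell)R_{kk}(\ell).$$
With $\varepsilon_k=f^{(k)}_{n,L}-y_\star$, a clipped step on the loss $\varepsilon_k^2/2$ is
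$$A^{(k+1)}_\ell=A^{(k)}_\ell-\frac{\gamma_k}{nL}\,b^{(k)}_\ell (y^{(k)}_\ell)^\top,\qquad \gamma_k=\eta\varepsilon_k\min\Big\{1,\frac{\tau}{|\varepsilon_k|\sqrt{J_k}}\Big\},$$
where $\tau/0=\infty$. For Gaussian $X$, the output converges in probability to a constant $f^{(k)}_\infty$ [1, Theorem 4.1 and Proposition D.1].

Our negative results assume that this limiting trajectory has not stopped:
$$f^{(r)}_\infty\ne y_\star\quad\text{for all } r<k. \tag{ND}$$
For $k=1$, this says $y_\star\ne0$. For any $k$, it holds if $y_\star\ne0$ and $\eta$ is small, since the recursion in Appendix C gives $f^{(r)}_\infty=O(\eta)$.

## 3 Width and Depth Limits at $k=1$

We begin with the noise that appears in the limit. Given a measure $\nu$ on $(0,\infty)$, let $(u_o,x_o)$ be the points of a Poisson process on $[0,1]\times(0,\infty)$ with intensity $du\otimes\nu$. For step $k$, set
$$\zeta_\nu=\sqrt{q_0e}\,\sum_o x_o^{2k+1}Z_oZ_o'\,\delta_{u_o}, \tag{1}$$
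where the $Z_o,Z'_o$ are independent standard Gaussians. This is a finite signed measure whenever $\int\min\{1,x^{2k+1}\}\,d\nu<\infty$.

When $\bar F(t)\sim ct^{-\alpha}$ with $c>0$, we write $\zeta_\kappa$ for (1) with $\nu((x,\infty))=c\kappa^{1-\alpha/2}x^{-\alpha}$. Then $t\mapsto\zeta_\kappa([0,t])$ is a symmetric stable Lévy process of index $\alpha/(2k+1)$.

In the next two propositions, training is by GD, $y_\star\ne0$, and $\bar F(t)\sim ct^{-\alpha}$ with $2<\alpha<12/5$.

**Proposition 3.1 (Path dependence after one step).** Let $\beta=\frac{12-5\alpha}{3(\alpha-2)}$. Along paths with $L/n^\beta\to\infty$, the output $f^{(1)}_{n,L}$ converges in probability to $\eta y_\star q_0e$. Along paths with $L/n^\beta\to\kappa\in(0,\infty)$,
$$f^{(1)}_{n,L}\Rightarrow\eta y_\star q_0e\,\psi(1),\qquad\text{where}\quad \psi(t)=t+\eta y_\star\int_0^t(t-u)\psi(u)\,\zeta_\kappa(du).$$
The law of $\psi(1)$ has support $\mathbb R$.

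**Proposition 3.2 (Width-wise divergence in probability).** For every fixed $L\ge3$, we have $|f^{(1)}_{n,L}|\to\infty$ in probability as $n\to\infty$.

The function $\psi$ solves $\psi''=\eta y_\star\zeta_\kappa\psi$, a random Schrödinger equation of Frisch–Lloyd type [13].

For example, let $X$ be a normalized Student variable with $9/4$ degrees of freedom, so that $\beta=1$.

| Scaling | Output after one step |
|---|---|
| $L/n\to\infty$ | converges to $\eta y_\star q_0e$, as in [1] |
| $L/n\to\kappa\in(0,\infty)$ | converges in law to a nonconstant random variable |
| $n\to\infty$ at fixed $L\ge3$ | diverges in probability |

## 4 Width–Depth Commutativity during Training

Our main result characterizes the initializations for which the limits commute. Let
$$\alpha_k=4-\frac8{2k+3},\qquad\text{so that}\quad \alpha_1=\tfrac{12}5,\quad \alpha_2=\tfrac{20}7,\quad \alpha_3=\tfrac{28}9.$$

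**Theorem 4.1 (Exact tail condition).** Fix $k\ge1$ and $\tau\in(0,\infty]$.

1. If $\sup_t t^{\alpha_k}\bar F(t)<\infty$, then $f^{(k)}_{n,L}\to f^{(k)}_\infty$ in probability along every path.
2. If $\sup_t t^{\alpha_k}\bar F(t)=\infty$ and (ND) holds, there is a path along which $f^{(k)}_{n,L}$ does not converge in probability to any constant.
3. For every $X$, there is a function $L_0$ such that $f^{(k)}_{n,L}\to f^{(k)}_\infty$ in probability along all paths with $L\ge L_0(n)$.

No symmetry or regularity of the tail is assumed. For power-law tails we can identify the depth that is needed.

**Theorem 4.2 (Critical depth and critical limit).** Fix $k\ge1$ and $\tau\in(0,\infty]$. Suppose $\bar F(t)\sim ct^{-\alpha}$ with $2<\alpha<\alpha_k$, and let
$$\beta_k=\frac{4(1-\alpha/\alpha_k)}{\alpha-2}.$$
Along paths with $L/n^{\beta_k}\to\infty$, we have $f^{(k)}_{n,L}\to f^{(k)}_\infty$ in probability. Along paths with $L/n^{\beta_k}\to\kappa\in(0,\infty)$,
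$$f^{(k)}_{n,L}\Rightarrow\mathcal F_k(\zeta_\kappa),$$
where $\mathcal F_k$ is defined in (6). Under (ND), this limit law has support $\mathbb R$.

For instance, under (ND), Student weights with three degrees of freedom give commuting limits at steps 1 and 2 but not at step 3. The critical depth at step 3 is $n^{1/7}$.

**Theorem 4.3 (Commutativity in $\mathbb L_2$).** If $\tau<\infty$ and $\mathbb EX^4<\infty$, the limits commute in $\mathbb L_2$ at every step.

**Remark (Sharpness of the exponent four).** For any $p<4$, choose a power-law exponent $\alpha\in(\max\{2,p\},4)$ and a step $k$ with $\alpha_k>\alpha$. Then $\mathbb E|X|^p<\infty$, but under (ND) even commutativity in probability fails at step $k$.

### 4.1 Understanding how training detects a large weight

The following count is only a guide to the proof. Suppose one entry of $L^{-1/2}W_\ell$ has size $\sigma\gg1$. Each pass through layer $\ell$ multiplies one coordinate by $\sigma$, and each update feeds a backward pass into the next forward pass, and conversely. After $k$ steps, the two signals meeting at this entry both have size $\sigma^k$. The entry therefore contributes about $\sigma^{2k+1}/n$ to the output.

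Put
$$m=2k+1,\qquad \theta=\sqrt{nL}\;n^{1/m}=\sqrt L\;n^{2/\alpha_k}.$$
A weight becomes visible when $|X_{\ell ij}|$ has order $\theta$. For a tail of exponent $\alpha$, the number of such weights is of order $n^{2-2\alpha/\alpha_k}L^{1-\alpha/2}$. If $2<\alpha<\alpha_k$, this number increases with width and decreases with depth.

Clipping does not help. At this scale, the entry changes the squared gradient norms of the first $k$ updates by only about $\sigma^{2k}/n\to0$.

### 4.2 Proof Overview

**Scalar equations.** For $0\le s<t\le L+1$, define the initial propagators
$$S_{s,t}=A_{t-1}\cdots A_{s+1},\qquad S_{t,s}=S_{s,t}^\top .$$
Thus $S_{s,s+1}=I$. We also set $S_{s,s}=0$. Variation of constants gives
$$
\begin{aligned}
y^{(k)}_t&=S_{0,t}Y_0-\sum_{r<k}\frac{\gamma_r}L\sum_{1\le s<t}Q_{rk}(s)\,S_{s,t}b^{(r)}_s,\\
b^{(k)}_t&=S_{L+1,t}\xi-\sum_{r<k}\frac{\gamma_r}L\sum_{t<s\le L}R_{rk}(s)\,S_{s,t}y^{(r)}_s .
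\end{aligned}\tag{2}
$$
We identify functions of layer indices with step functions on $[0,1]$, with cells of length $1/L$. Let $\mathsf K$ be the integral operator on $L^2([0,1];\mathbb R^k)$ with kernel
$$K_{qr}(t,s)=\mathbf 1_{s<t}\,\langle y^{(q)}_t,S_{s,t}b^{(r)}_s\rangle_n,\qquad q,r<k.$$
With $r$ ranging over $0,\dots,k-1$, set $\Gamma=\operatorname{diag}(\gamma_r)$, $\mathbf Q=(Q_{rk})$ and $\mathbf Q^0=(Q_{0r})$. Define $\mathbf R$ and $\mathbf R^0$ likewise. Taking inner products in (2) yields the exact identities
$$(I+\mathsf K\Gamma)\mathbf Q=\mathbf Q^0,\qquad (I+\mathsf K^*\Gamma)\mathbf R=\mathbf R^0,\qquad f^{(k)}_{n,L}=f^{(0)}_{n,L}-\langle\mathbf R^0,\Gamma\mathbf Q\rangle. \tag{3}$$

**Limit functional.** A bar over any of these objects denotes its limit under Gaussian initialization, constructed in Appendix C. Set $\rho_0=1$ and
$$\rho_j(u)=\prod_{r=1}^j\left[\bar\gamma_{r-1}^2\int_0^ue^{u-s}\bar Q_{r-1,r}(s)\,ds\int_u^1e^{t-u}\bar R_{r-1,r}(t)\,dt\right]. \tag{4}$$
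For a finite signed measure $\zeta$, let $\mathsf P(\zeta)$ be the operator whose only nonzero kernel entry, at position $(k-1,k-1)$, is
$$\mathbf 1_{s<t}\,e^{t-s}\int_{(s,t)}\rho_{k-1}\,d\zeta . \tag{5}$$
Define
$$\mathcal F_k(\zeta)=-\Big\langle\bar{\mathbf R}^0,\ \bar\Gamma\big(I+(\bar{\mathsf K}+\mathsf P(\zeta))\bar\Gamma\big)^{-1}\bar{\mathbf Q}^0\Big\rangle. \tag{6}$$
The inverse exists because the kernel is bounded and of Volterra type. Also $\mathcal F_k(0)=f^{(k)}_\infty$.

**Large weights.** Let $\nu_{n,L}=n^2L\,\mathbb P(|X|/\theta\in\cdot\,)$, a measure on $(0,\infty)$.

**Proposition 4.4 (Limit along a path).** Suppose that along a path:

* **(a)** $\nu_{n,L}((x,\infty))\le Cx^{-\alpha}$ for $0<x\le1$, with constants $C$ and $0<\alpha<m$;
* **(b)** for some measure $\nu$, we have $\nu_{n,L}\to\nu$ weakly on $(\delta,\infty)$ whenever $\delta>0$ is not an atom of $\nu$.

Then $f^{(k)}_{n,L}\Rightarrow\mathcal F_k(\zeta_\nu)$. If (b) is instead assumed for the restrictions of $\nu_{n,L}$ to $(0,2]$, the conclusion holds conditionally on $\max|X_{\ell ij}|\le2\theta$.

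Appendices B–D prove this proposition. Appendix E deduces Theorems 4.1 and 4.2 and Proposition 3.1. Proposition 3.2 and Theorem 4.3 are proved in Appendices A and F.

## 5 Conclusion

Commutativity at initialization does not imply commutativity during training, even for linear networks with clipped updates. Each step requires a lighter tail, and the exact exponents increase from $12/5$ to $4$. We have not described the region $1\ll L\ll n^{\beta_k}$, nor found the exact tail condition for $\mathbb L_2$ commutativity at a given step.

## Appendix A. Proof of the Width-wise Divergence at $k=1$

We prove Proposition 3.2. Write $Q,R,K,J$ for $Q_{00},R_{00},K_{00},J_0$. The kernel $K$ is strictly triangular in the layer indices, so (3) gives the finite expansion
$$f^{(1)}=f^{(0)}-\gamma_0J+\frac{\gamma_0^2}{L^2}\sum_{s<t}R(t)K(t,s)Q(s)+(\text{terms with at least two factors }K), \tag{7}$$
where $\gamma_0=\eta(f^{(0)}-y_\star)$.

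**Planting a weight.** Since $\alpha<12/5$, we can choose $n^{1/3}\ll\lambda\ll n^{2/\alpha-1/2}$. The number $N$ of entries of $L^{-1/2}W_2$ with modulus above $\lambda$ is binomial, and $\mathbb EN\to\infty$. Resample one uniformly chosen entry of this matrix, conditioned to have modulus above $\lambda$. The new law has density $N/\mathbb EN$ relative to the old one, so their total variation distance tends to zero.

By permutation symmetry, we may therefore assume that the network is obtained from an ordinary one, with propagators $\tilde S$, by adding $\sigma e_1e_2^\top$ to $A_2$. Up to $o_{\mathbb P}(1)$, the ratio $\sigma/\lambda$ is independent of everything else, and its modulus has a Pareto limit.

Let $v(t)=\tilde S_{2,t}e_1$ for $t>2$ and $v(t)=\tilde S_{2,t}e_2$ for $t<2$. Then $S_{s,t}=\tilde S_{s,t}+\sigma v(t)v(s)^\top$ when $2$ lies strictly between $s$ and $t$, and $S_{s,t}=\tilde S_{s,t}$ otherwise.

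Rows and columns of $\tilde S_{s,t}$, $s\ne t$, have mean squared norm at most $e$. Diagonal entries have mean one and variance $O(1/n)$. Hence $|v(t)|$ is bounded above and away from zero in probability. Lemma B.1 with $2<p<\alpha$ and Gronwall's inequality give
$$\|\tilde S_{s,t}\|_{\rm op}\le n^{1/p}\|\tilde S_{s,t}\|_p=o_{\mathbb P}(\sqrt n). \tag{8}$$

**Reduction to finitely many variables.** The quantities $f^{(0)}$ and $K(t,s)$ are polynomials in $\sigma$ whose coefficients are linear forms in $\xi$. Let $\mathcal V$ be the span of the vectors representing these forms. Its dimension is bounded in terms of $L$. Write $\xi=\xi'+\xi''$ with $\xi'\perp\mathcal V$ and $\xi''\in\mathcal V$.

Conditionally on the ordinary weights, $Y_0$ and $\xi'$, the output $f^{(1)}$ is a polynomial of bounded degree in $\sigma/\lambda$ and the standard Gaussian vector $\xi''$. We compute its part that is cubic in $\sigma$ and linear in $\xi''$. Both $f^{(0)}$ and $K$ vanish at $\xi''=0$. So this part comes only from
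$$-\eta f^{(0)}J+\frac{\eta^2y_\star^2}{L^2}\sum_{s<t}R(t)K(t,s)Q(s),$$
with $R$ and $J$ evaluated at $\xi'$. There are three contributions.

* The pairs $s=1$, $t\ge3$ give the linear form
$$\frac{\eta^2y_\star^2}{nL^2}\,Q(1)\,(v(0)^\top Y_0)\Big(\sum_{t=3}^LR(t)|v(t)|^2\Big)\,v(L+1)^\top\xi''.$$
We have $R\ge0$, $R(L)\to1$ and $Q(1)\to q_0$. Also $v(L+1)\in\mathcal V$. So $n$ times the norm of this form is bounded away from zero in probability.
* For $s\ge3$, the factor $Q(s)$ is quadratic in $\sigma$, with leading coefficient $O_{\mathbb P}(1/n)$. The factor $K(t,s)$ is affine in $\sigma$, and its slope has norm $o_{\mathbb P}(1)$ by (8). These pairs contribute $o_{\mathbb P}(1/n)$.
* The term $f^{(0)}J$ contributes $O_{\mathbb P}(n^{-2})$.

The remaining pairs have degree at most one in $\sigma$. Thus the polynomial has a coefficient of order at least $\lambda^3/n\to\infty$.

Divide the polynomial by the norm of its coefficient vector. Any sequence of such normalized polynomials has a subsequence converging to a nonzero polynomial. A nonzero polynomial in independent atomless variables is almost surely nonzero. Hence, for each $B$, the conditional probability that $|f^{(1)}|\le B$ tends to zero in probability. ∎

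## Appendix B. Comparison with the Gaussian Network

**Lemma B.1 (Width-uniform martingale estimate).** Let $p\ge2$ and let $(\mathcal G_\ell)$ be a filtration. Let $H_\ell$ and $a_\ell$ be $n\times n$ matrices, with $H_\ell$ measurable for $\mathcal G_{\ell-1}$. Suppose $a_\ell$ is $\mathcal G_\ell$-measurable, is independent of $\mathcal G_{\ell-1}$, and has i.i.d. centered entries with
$$n\,\mathbb E(a_\ell)_{11}^2\le vh_\ell,\qquad n\,\mathbb E|(a_\ell)_{11}|^p\le\mu h_\ell,\qquad \sum_\ell h_\ell\le1.$$
Then
$$\mathbb E\Big\|\sum_\ell a_\ell H_\ell\Big\|_p^p\le C_p(v^{p/2}+\mu)\sum_\ell h_\ell\,\mathbb E\|H_\ell\|_p^p .$$

*Proof.* The noncommutative Burkholder inequality [14] states that matrix martingale differences satisfy
$$\mathbb E\Big\|\sum d_j\Big\|_p^p\le C_p\Big(\mathbb E\Big\|\sum\mathbb E_{j-1}d_j^\top d_j\Big\|_{p/2}^{p/2}+\mathbb E\Big\|\sum\mathbb E_{j-1}d_jd_j^\top\Big\|_{p/2}^{p/2}+\sum\mathbb E\|d_j\|_p^p\Big),$$
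with $C_p$ independent of the dimension. Apply it to the differences $(a_\ell)_{ij}e_ie_j^\top H_\ell$, revealing one entry at a time.

The two conditional sums are at most $v\sum h_\ell H_\ell^\top H_\ell$ and $v\sum h_\ell\|H_\ell\|_2^2\,I$. Each has norm at most $v\sum h_\ell\|H_\ell\|_p^2$, and Jensen's inequality gives the required bound. The third sum is at most
$$\mu\sum_\ell h_\ell\,\mathbb E\,\frac1n\sum_j(H_\ell H_\ell^\top)_{jj}^{p/2}\le\mu\sum_\ell h_\ell\,\mathbb E\|H_\ell\|_p^p,$$
by convexity of $x^{p/2}$. ∎

Now assume (a) and fix $\delta\in(0,1]$. Below, $C$ does not depend on $\delta$, while $o(1)$ refers to the path at fixed $\delta$.

Let $\tilde X$ have the law of $X$ conditioned on $|X|\le\delta\theta$. Let $\tilde S$ be the propagators built from increments $\tilde a_\ell=(\tilde X_{\ell ij}/\sqrt{nL})_{ij}$, and put $\mathring a_\ell=\tilde a_\ell-\mathbb E\tilde a_\ell$. Far enough along the path,
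$$n\,\mathbb E(\mathring a_\ell)_{11}^2\le\frac1L,\qquad n\,\mathbb E|(\mathring a_\ell)_{11}|^m\le\frac{C\delta^{m-\alpha}}L,\qquad \|\mathbb E\tilde a_\ell\|_{\rm op}\le\frac{2}{\delta Ln^{1/m}}. \tag{9}$$
The second bound follows from (a) and $nL\,\mathbb E|(\tilde a_\ell)_{11}|^m\le2\int_{(0,\delta]}x^m\,d\nu_{n,L}$. The third follows from $|\mathbb E[X;|X|\le\delta\theta]|\le1/(\delta\theta)$.

**Lemma B.2 (Gaussian coupling).** There is a coupling of $\tilde S$ with the propagators $G$ of a Gaussian network such that, uniformly in $s,t,i$,
$$\mathbb E\max_t\|\tilde S_{s,t}\|_m^m\le C,\qquad \mathbb E\max_t|\tilde S_{s,t}e_i|^2\le C, \tag{10}$$
$$\mathbb E|(\tilde S_{s,t}-G_{s,t})e_i|^2=o(1),\qquad \mathbb E\|\tilde S_{s,t}-G_{s,t}\|_m^m\le C\delta^{m-\alpha}+o(1). \tag{11}$$

*Proof.* For $s<t$,
$$\tilde S_{s,t}=I+\sum_{s<\ell<t}\mathring a_\ell\tilde S_{s,\ell}+\sum_{s<\ell<t}(\mathbb E\tilde a_\ell)\tilde S_{s,\ell}. \tag{12}$$
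Use Lemma B.1 for the first sum and the triangle inequality for the second. By (9) and Gronwall's inequality, $\mathbb E\|\tilde S_{s,t}\|_m^m\le C$, and the second sum has $m$th moment $o(1)$.

If the law of a matrix $Z$ is invariant under conjugation by permutations, then
$$\mathbb E|Ze_i|^2=\mathbb E\|Z\|_2^2. \tag{13}$$
Doob's inequality for the first sum in (12) now gives both parts of (10) for $t>s$. Reversing the layers and transposing handles $t<s$. The same estimates show that moving either endpoint by $j$ layers, keeping $s<t$, changes $\tilde S_{s,t}$ by a matrix $\Delta$ with
$$\mathbb E\|\Delta\|_m^m\le Cj/L. \tag{14}$$
All these bounds also hold for $G$.

Divide the layers into consecutive blocks $B$ of size comparable to $\sqrt L$. Let $\ell_B$ be the first layer of $B$, and put $h_B=|B|/L$ and $M_B=\sum_{\ell\in B}\mathring a_\ell$. Define $M^G_B$ similarly.

The variables $\tilde X^2$ are uniformly integrable and $\operatorname{Var}\tilde X\to1$. By Lindeberg's theorem and convergence of variances, each entry of $\sqrt{n/h_B}\,M_B$ is within quadratic Wasserstein distance $\epsilon=o(1)$ of a standard Gaussian. Couple the entries of $M_B$ and $M_B^G$ accordingly, and extend the coupling to their summands. Do this independently for all blocks and positions, using the same rule at each position. The coupled pair is permutation invariant.

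Take the blocks as time steps in Lemma B.1. The matrices $M_B-M_B^G$ satisfy its hypotheses with $v=\epsilon^2$ and $\mu=\mu_p$, where
$$\mu_2=\epsilon^2,\qquad \mu_m=C(\delta^{m-\alpha}+n^{1-m/2}).$$
The value of $\mu_m$ comes from the scalar Rosenthal inequality. The matrices $M_B$ satisfy the hypotheses with $v=1$ and $\mu=C$.

Suppose the layers between $s$ and $t$ form a union of blocks. Replace $\tilde S_{s,\ell}$ by $\tilde S_{s,\ell_B}$ in the first sum of (12). By (14) and Lemma B.1, applied in that network's own filtration, the error has $m$th moment $o(1)$. Do the same for $G$. Then $\Delta_t=\tilde S_{s,t}-G_{s,t}$ satisfies
$$\Delta_t=\sum_BM_B\Delta_{\ell_B}+\sum_B(M_B-M_B^G)G_{s,\ell_B}+\text{error}.$$
For $p\in\{2,m\}$, Lemma B.1 gives
$$\mathbb E\|\Delta_t\|_p^p\le C\sum_Bh_B\,\mathbb E\|\Delta_{\ell_B}\|_p^p+C\mu_p+o(1).$$
Gronwall's inequality and (13) prove (11) for such endpoints. The other endpoints follow from (14) and transposition. ∎

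## Appendix C. The Limiting System

### C.1 Gaussian input

Let $U_{s,t}$, for $0\le s\le t\le1$, solve $dU_{s,t}=d\mathsf c_t\,U_{s,t}$ with $U_{s,s}=1$. Here $\mathsf c$ is a circular Brownian motion in a space with trace $\varphi$. Put $U_{t,s}=U_{s,t}^*$. We use two consequences of [1, Propositions B.2 and E.1].

* **(G1)** For every $p$, the moment $\mathbb E\|G_{s,t}\|_{\rm op}^p$ is bounded uniformly in $n,L,s,t$.
* **(G2)** For fixed $d$, with $t_i'=t_i/(L+1)$,
$$\operatorname{tr}_n(G_{t_{d-1},t_d}\cdots G_{t_0,t_1})-\varphi(U_{t'_{d-1},t'_d}\cdots U_{t'_0,t'_1})\to0$$
in mean square along every path, uniformly over indices with $t_i\ne t_{i-1}$.

The free Itô formula gives $\varphi(U_{s,t}^*U_{s,t})=e^{|t-s|}$.

Put $z_0=Y_0$ and $z_{L+1}=\xi$. For a family of matrices $Z_{s,t}$, define the *forms of length $d$* by
$$\Omega_d[Z](t_0,\dots,t_d)=\langle z_{t_d},Z_{t_{d-1},t_d}\cdots Z_{t_0,t_1}z_{t_0}\rangle_n,$$
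where $t_0,t_d\in\{0,L+1\}$ and the other indices lie in $\{1,\dots,L\}$. For each choice of endpoints, this is a step function in $L^2([0,1]^{d-1})$. All convergence of functions below is in $L^2$.

By (G1), the variance of $\Omega_d[G]$ given $G$ has expectation $O(1/n)$. So (G2) implies $\Omega_d[G]\to\omega_d$ in probability. The limit $\omega_d$ is the free moment in (G2) multiplied by $q_0$, $1$ or $0$, according as the endpoints are both $0$, both $L+1$, or different.

Call a function on a cube *piecewise entire* if it agrees with an entire function on each region defined by a strict ordering of the coordinates. This class is closed under sums, products and integration of a variable. In one variable it consists of restrictions of entire functions.

Each $\omega_d$ is piecewise entire, by the following standard moment argument (compare [15]). The increments of $U$ are free and stationary. On an ordering region, $\omega_d$ is therefore a polynomial in the $*$-moments of $U_{0,h}$, where $h$ ranges over the gaps between the times. By the free Itô formula, the derivative in $h$ of a moment of length $j$ is a sum of products of two moments with total length $j$. The finitely many products of moments with total length $j$ thus solve a linear system with constant coefficients, and so are entire in $h$.

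### C.2 Closing the scalar equations

Iterating (2) expresses $y^{(r)}_t$ and $b^{(r)}_t$ as finite sums of terms
$$L^{-j}\sum_{t_1,\dots,t_j}(\text{coefficient})\;S_{t_j,t}S_{t_{j-1},t_j}\cdots S_{t_0,t_1}z_{t_0},\qquad j\le r.$$
The coefficient is an ordering indicator times one factor for each $1\le i\le j$. That factor is $-\gamma_qQ_{qq'}(t_i)$ or $-\gamma_qR_{qq'}(t_i)$, with $q<q'\le r$.

Exactly one term has $j=r$. In $y_t^{(r)}$, its coefficient is
$$(-1)^r\gamma_0\cdots\gamma_{r-1}\;Q_{r-1,r}(t_r)\,R_{r-2,r-1}(t_{r-1})\cdots\quad\text{on}\quad t>t_r<t_{r-1}>\cdots. \tag{15}$$
In $b_t^{(r)}$, the letters $Q$ and $R$ are exchanged and the inequalities are reversed.

Consequently, $Q_{rr}$ and $R_{rr}$ are integrals of such coefficients against forms of length at most $2r+2$. For $K_{qr}$, the length is at most $q+r+3$. At step $k$, the kernel $\mathsf K$ contains exactly one term of length $m$. It lies in $K_{k-1,k-1}$, and we call it the *top term*.

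**Lemma C.1.** Running these formulas and (3) with $\omega_d$ in place of $\Omega_d[S]$ defines numbers $\bar\gamma_r$, outputs $f_\infty^{(r)}$, and piecewise entire functions $\bar Q_{qr},\bar R_{qr},\bar K_{qr}$.

If $\Omega_d[S]\to\omega_d$ in probability for all $d\le2k$, then $f^{(r)}_{n,L},\gamma_r,Q_{qr},R_{qr}$ converge in probability to these limits for $q,r<k$. So does every term of $\mathsf K$ other than the top term.

*Proof.* We use induction on $r$, starting from $f^{(0)}_{n,L}$, which is a form of length one. Stage $r$ computes, in order:

1. the kernels $K_{qq'}$ for $q,q'<r$;
2. the solutions of (3) and the output;
3. $Q_{rr}$ and $R_{rr}$;
4. $J_r$ and $\gamma_r$.

Since $S_{s,s}=0$, the discrete formulas are exactly the continuum formulas evaluated on step functions. The integrals in 1 and 3 are continuous multilinear maps on $L^2$, by Cauchy–Schwarz. The operations in 4 are continuous as well.

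For 2, convergence of kernels in $L^2$ implies convergence in operator norm. The limiting kernel is bounded and of Volterra type, so the limiting equations are invertible, and inversion is continuous there. This proves the convergence claims. Applying them to Gaussian weights identifies the outputs with $f^{(r)}_\infty$.

Finally, a Volterra equation with entire kernel and forcing has an entire solution. Indeed, its Neumann series, integrated along complex segments, converges locally uniformly. So every stage preserves piecewise entire functions. ∎

### C.3 Response to one atom

**Lemma C.2.** For $u\in(0,1)$ and $w\in\mathbb R$,
$$\mathcal F_k(w\delta_u)=f^{(k)}_\infty+w\rho_k(u).$$
If (ND) holds and $\nu\ne0$, then the law of $\mathcal F_k(\zeta_\nu)$ has support $\mathbb R$.

*Proof.* Let $\mathsf P=\mathsf P(w\delta_u)$, and let $\mathbf Q'$ solve $(I+(\bar{\mathsf K}+\mathsf P)\bar\Gamma)\mathbf Q'=\bar{\mathbf Q}^0$. Then
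$$\mathbf Q'-\bar{\mathbf Q}=-(I+\bar{\mathsf K}\bar\Gamma)^{-1}\mathsf P\bar\Gamma\mathbf Q'.$$
The backward equation in (3) gives
$$\mathcal F_k(w\delta_u)-\mathcal F_k(0)=\langle\bar{\mathbf R}^0,(I+\bar\Gamma\bar{\mathsf K})^{-1}\bar\Gamma\mathsf P\bar\Gamma\mathbf Q'\rangle=\langle\bar{\mathbf R},\bar\Gamma\mathsf P\bar\Gamma\mathbf Q'\rangle .$$
The kernel of $\mathsf P$ is supported on $s<u<t$. By uniqueness for Volterra equations, $\mathbf Q'=\bar{\mathbf Q}$ on $[0,u)$. The right-hand side is therefore $w\rho_k(u)$, by (4) and (5).

Evaluating (3) at the endpoints shows inductively that $\bar Q_{qr}(0)=q_0$ and $\bar R_{qr}(1)=1$ for $q<r$. Each integral in (4) is thus an entire function that is not identically zero. Under (ND), $\bar\gamma_r\ne0$ for $r<k$. Hence $\rho_k(u)\ne0$ for some $u\in(0,1)$.

Fix this $u$, any $w$, and $\epsilon>0$. Choose $\delta$ so small that $\nu((\delta,\infty))>0$ and that, with positive probability, the terms of (1) with $x_o\le\delta$ have total variation below $\epsilon$. Independently, with positive probability there is exactly one other atom, and its position and mass are within $\epsilon$ of $u$ and $w$.

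On these events, the kernel of $\mathsf P(\zeta_\nu)$ approaches that of $\mathsf P(w\delta_u)$ in $L^2$ as $\epsilon\to0$. So $f_\infty^{(k)}+w\rho_k(u)$ belongs to the support for every $w$. ∎

## Appendix D. The Effect of Large Weights

We prove Proposition 4.4. The argument is the same in its conditional and unconditional versions. Let $\delta\in(0,1]$ range over non-atoms of $\nu$. Write $o_*(1)$ for a quantity $T$ such that
$$\lim_{\delta\to0}\limsup_{n,L}\mathbb P(\|T\|>\epsilon)=0\quad\text{for every }\epsilon>0.$$
The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ refer to fixed $\delta$.

**Step 1: isolating the large weights.** Generate the network by sampling the coupled pair $(\tilde S,G)$, and then independently choosing the positions $o=(\ell_o,i_o,j_o)$ and values $X_o$ of the entries with modulus above $\delta\theta$. Each such entry adds $\sigma_oe_{i_o}e_{j_o}^\top$ to its layer, where
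$$\sigma_o=\frac{X_o-\tilde X_o}{\sqrt{nL}}=n^{1/m}\Big(\frac{X_o}\theta+o_{\mathbb P}(1)\Big).$$
By (b), the points $(\ell_o/L,|X_o|/\theta)$ converge in law to the Poisson points of (1) with $x_o>\delta$. Their number is tight. With probability tending to one, their layers are distinct and all the indices $i_o,j_o$ are distinct. We work on this event.

Define $v_o(\ell_o)=0$ and
$$v_o(t)=\tilde S_{\ell_o,t}e_{i_o}\quad(t>\ell_o),\qquad v_o(t)=\tilde S_{\ell_o,t}e_{j_o}\quad(t<\ell_o).$$
By (10), $\max_t|v_o(t)|=O_{\mathbb P}(1)$. Moreover, for $t\ne\ell_o$,
$$v_o(t)^\top v_{o'}(t)=\mathbf 1_{o=o'}\,e^{|t-\ell_o|/L}+o_{\mathbb P}(1). \tag{16}$$

To see this, replace $\tilde S$ by $G$ using (11). The left side becomes an entry of $H=G_{t,\ell_o}G_{\ell_{o'},t}$, which is diagonal exactly when $o=o'$. The law of $H$ is invariant under orthogonal conjugation. So (G1) gives $H_{ab}=\mathbf 1_{a=b}\operatorname{tr}_nH+O_{\mathbb P}(n^{-1/2})$, and (G2) evaluates the trace.

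These estimates are uniform in $t$. Together with the bound on $\max_t|v_o(t)|$, they show that (16) also holds in $L^2(dt)$.

**Step 2: finite-rank approximation.** Let $\mathbf 1_o(s,t)$ indicate that $\ell_o$ lies strictly between $s$ and $t$, and put
$$D_{s,t}=\sum_o\sigma_o\,\mathbf 1_o(s,t)\,v_o(t)v_o(s)^\top .$$
Expand $S_{s,t}$ in the variables $\sigma_o$. The terms of degree zero and one are $\tilde S_{s,t}$ and $D_{s,t}$.

A term of degree $h\ge2$ has rank at most one. It contains $h-1$ off-diagonal entries $(\tilde S_{\ell_o,\ell_{o'}})_{j_{o'}i_o}$, each of which is $O_{\mathbb P}(n^{-1/2})$ by (10) and permutation symmetry. Its Schatten norm of order $m$ is therefore $O_{\mathbb P}(n^{(h-1)(1/m-1/2)})$. Since $m\ge3$,
$$\max_{s,t}\|S_{s,t}-\tilde S_{s,t}-D_{s,t}\|_m=o_{\mathbb P}(1),\qquad \max_{s,t}\|D_{s,t}\|_m=O_{\mathbb P}(1). \tag{17}$$

**Step 3: replacing $\tilde S$ by $G$.** Let $\pi=\delta_0+\delta_{L+1}+L^{-1}\sum_{\ell=1}^L\delta_\ell$. Let $[Z]_q$ be the $L^q(\pi\otimes\pi)$ norm of $(s,t)\mapsto\|Z_{s,t}\|_m$.

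With $h(s)=\max_t\|\tilde S_{s,t}\|_m$, we have $\|\tilde S_{s,t}\|_m^2\le h(s)h(t)$. So (10) gives $\mathbb E[\tilde S]_{2m}^m\le C$, and the same holds for $G$. By (11), $[\tilde S-G]_m=o_*(1)$. Since $4<2m$, Hölder's inequality yields $[\tilde S-G]_4=o_*(1)$. By (17),
$$[S-G-D]_4=o_*(1).$$
Using (17) at one fixed $\delta$ also shows that $[S]_4$ is tight. Its law does not depend on $\delta$.

For a deterministic matrix $Z$ and $z,z'\in\{Y_0,\xi\}$, the singular value decomposition and Minkowski's inequality give
$$\mathbb E\langle z',Zz\rangle_n^2\le C\|Z\|_1^2. \tag{18}$$
For $d\le m$, we have $\|Z_d\cdots Z_1\|_1\le\prod_i\|Z_i\|_m$. Applying Cauchy–Schwarz to the odd and even factors gives
$$\int\prod_{i=1}^d\|Z^{i}_{t_{i-1},t_i}\|_m^2\,d\pi^{\otimes(d+1)}\le C\prod_{i=1}^d[Z^i]_4^2 .$$
Now replace the factors of a form one at a time, and apply (18) conditionally on the matrices. This proves
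$$\Omega_d[S]=\Omega_d[G+D]+o_*(1),\qquad d\le m.$$

**Step 4: discarding mixed terms.** Expand $\Omega_d[G+D]$. A product with $h\ge1$ factors $D$ has rank $O_{\mathbb P}(1)$. Its normalized trace norm is at most $O_{\mathbb P}(n^{h/m-1})$ times the operator norms of its factors $G$. By (G1) and (18), its contribution vanishes unless $h=m$. Hence
$$\Omega_d[S]=\omega_d+\mathbf 1_{d=m}\,\Omega_m[D]+o_*(1),\qquad d\le m. \tag{19}$$
In particular, $\Omega_d[S]\to\omega_d$ in probability for $d\le2k$, so Lemma C.1 applies.

**Step 5: the top term.** By (16),
$$\Omega_m[D]=\sum_ow_o\prod_{i=1}^m\mathbf 1_o(t_{i-1},t_i)\prod_{i=1}^{m-1}e^{|t_i-\ell_o|/L}+o_{\mathbb P}(1), \tag{20}$$
where
$$w_o=\frac{\sigma_o^m}{n}\,\big(v_o(0)^\top Y_0\big)\big(v_o(L+1)^\top\xi\big).$$
Here we used that $m$ is odd, so the indicators force the two endpoints to differ.

Given the weights, the variables $v_o(0)^\top Y_0$ and $v_o(L+1)^\top\xi$ are jointly Gaussian. By (16), they are asymptotically independent, with variances $q_0e^{\ell_o/L}$ and $e^{1-\ell_o/L}$. The sign of $\sigma_o$ is absorbed by their symmetry. Thus the pairs $(\ell_o/L,w_o)$ converge in law to the positions and masses of $\zeta^\delta$, the part of (1) with $x_o>\delta$.

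Insert (20) into the top term, whose coefficients converge by Lemma C.1. By (15) and its backward version, each $r=1,\dots,k-1$ supplies $\gamma_{r-1}^2$, one factor $Q_{r-1,r}$ and one factor $R_{r-1,r}$.

The indicators place every argument of $Q$ before $u=\ell_o/L$ and every argument of $R$ after $u$. They also imply all the ordering constraints in (15). Integrating these $2k-2$ variables gives $\rho_{k-1}(u)$. The two remaining variables give $\mathbf 1_{s<u<t}\,e^{t-s}$. Therefore
$$\mathsf K=\bar{\mathsf K}+\mathsf P\Big(\sum_ow_o\delta_{\ell_o/L}\Big)+o_*(1).$$

For fixed $\delta$, the middle term converges in law to $\mathsf P(\zeta^\delta)$. By (a), $\zeta^\delta\to\zeta_\nu$ almost surely in total variation. The approximation theorem for weak convergence [16, Theorem 3.2] gives $\mathsf K\Rightarrow\bar{\mathsf K}+\mathsf P(\zeta_\nu)$. The limit has a bounded Volterra kernel, so the continuous mapping theorem applied to (3) finishes the proof. ∎

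## Appendix E. Commutativity in Probability

Recall that $2<\alpha_k<m$ and $\theta^{\alpha_k}=n^2L^{\alpha_k/2}$.

*Proof of Theorem 4.1(1).* The tail assumption gives
$$\nu_{n,L}((x,\infty))\le CL^{1-\alpha_k/2}x^{-\alpha_k}.$$
So Proposition 4.4 applies along every path with $\nu=0$. ∎

*Proof of Theorem 4.1(2).* Write $\alpha=\alpha_k$ and $T_j=2^{j\alpha}\bar F(2^j)$ for $j\in\mathbb Z$. This sequence is unbounded as $j\to\infty$. Call $j$ a *record* if $T_j\ge T_i$ for all $i\le j$.

If $j$ is a record and $\bar F(2^{j+1})>\bar F(2^j)/2$, then $j+1$ is a record. This cannot continue indefinitely, because $\bar F(t)\le t^{-2}$. Hence there are arbitrarily large records $j$ for which $t=2^j$ satisfies
$$\bar F(2t)\le\tfrac12\bar F(t),\qquad \bar F(xt)\le2^\alpha x^{-\alpha}\bar F(t)\quad(0<x\le1). \tag{21}$$
Along these records, $T_j\to\infty$. Set
$$L=\big\lceil T_j^{2/(\alpha-2)}\big\rceil,\qquad n=\big\lceil(t/\sqrt L)^{\alpha/2}\big\rceil .$$
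Finite variance gives $T_j=o(t^{\alpha-2})$. So $L=o(t^2)$, and this sequence is a path. It satisfies $\theta\ge t$, $\theta/t\to1$ and $n^2L\bar F(t)\to1$.

By (21), condition (a) holds and $\nu_{n,L}([\frac12,2])\ge\frac12-o(1)$. Along a subsequence, the restrictions of $\nu_{n,L}$ to $(0,2]$ therefore satisfy (b) with some $\nu\ne0$.

The event $\max|X_{\ell ij}|\le2\theta$ has probability at least $e^{-1/2}-o(1)$. Conditionally on it, the output converges in law to $\mathcal F_k(\zeta_\nu)$, which is nonconstant by Lemma C.2. This rules out convergence in probability to a constant. ∎

*Proof of Theorem 4.1(3).* Choose $L_0(n)$ so that $\mathbb E[X^2;|X|>n^{-2}\sqrt{L_0(n)}]\le n^{-2}$. Since $\theta^2\ge nL$,
$$\nu_{n,L}((x,\infty))\le nx^{-2}\,\mathbb E[X^2;|X|>x\theta].$$
For $L\ge L_0(n)$, this is at most $x^{-5/2}$ when $x\le n^{-2}$, and at most $x^{-2}/n$ otherwise. Apply Proposition 4.4 with $\alpha=5/2$ and $\nu=0$. ∎

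*Proof of Theorem 4.2.* For each $x>0$,
$$\nu_{n,L}((x,\infty))\sim c\,x^{-\alpha}\,(L/n^{\beta_k})^{1-\alpha/2}.$$
This gives (b), and the bound $\bar F(t)\le Ct^{-\alpha}$ gives (a). Apply Proposition 4.4 and Lemma C.2. ∎

*Proof of Proposition 3.1.* For $k=1$, we have $\bar Q_{00}(t)=q_0e^t$, $\bar R_{00}(t)=e^{1-t}$, $\bar K_{00}=0$ and $\bar\gamma_0=-\eta y_\star$. Write the solution of the Volterra equation in (6) as $q_0e^t\psi'(t)$, with $\psi(0)=0$. The equation becomes
$$\psi'(t)=1+\eta y_\star\int_0^t\zeta((s,t))\,\psi'(s)\,ds=1+\eta y_\star\int_{(0,t)}\psi\,d\zeta,$$
and $\mathcal F_1(\zeta)=\eta y_\star q_0e\,\psi(1)$. Integrate once and apply Theorem 4.2. ∎

## Appendix F. Stability under Clipped Training

Assume $\mathbb EX^4<\infty$, and let $\mathsf N(Z)=(\mathbb E\|Z\|_{\rm op}^4)^{1/4}$. This norm is submultiplicative for independent matrices.

**Lemma F.1.** $\mathsf N(S_{s,t})$ is bounded uniformly in $n,L,s,t$.

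*Proof.* We use a second-order expansion, as in rough path theory [20]. For a matrix with independent centered entries, Latała's theorem [17] and the Hoffmann-Jørgensen inequality [18, Chapter 6] give
$$\mathsf N(Z)\le C\Big(\max_i\Big(\sum_j\mathbb EZ_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EZ_{ij}^2\Big)^{1/2}+\Big(\sum_{ij}\mathbb EZ_{ij}^4\Big)^{1/4}\Big). \tag{22}$$

Consider a block of $2^j=hL$ consecutive layers, and put $a_\ell=A_\ell-I$. Write its product as $I+M+\mathbb M+\mathcal E$, where
$$M=\sum_\ell a_\ell,\qquad \mathbb M=\sum_{\ell<\ell'}a_{\ell'}a_\ell .$$
Normalized sums of copies of $X$ have bounded fourth moment, so (22) gives $\mathsf N(M)\le C\sqrt h$.

Group the pairs in $\mathbb M$ by the dyadic level at which they first separate. The level with $D$ subblocks contributes $\frac h{2nD}PZ$. Here $P$ and $Z$ are independent, of sizes $n\times nD$ and $nD\times n$, with independent centered entries of unit variance and bounded fourth moment. By (22), $\mathsf N(P)\le C\sqrt{nD}$.

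A sharp bound for such products is known under $4+\epsilon$ moments [19]. A cruder one suffices here. Write $Z=Z'+Z''$, where $Z'$ is obtained by truncating the entries at $D^{1/4}$ and centering.

* The entries of $Z''$ have variance $O(D^{-1/2})$, so (22) gives $\mathsf N(Z'')\le C\sqrt n\,D^{1/4}$.
* Given $P$, Hoeffding's inequality on $1/4$-nets of the two unit spheres in $\mathbb R^n$ gives $\mathsf N(PZ')\le C\sqrt n\,D^{1/4}\,\mathsf N(P)$.

Thus this level contributes at most $ChD^{-1/4}$. Summing over $D=1,2,4,\dots$ gives $\mathsf N(\mathbb M)\le Ch$.

Let $r(h)=\mathsf N(\mathcal E)$, so that $r(1/L)=0$. Multiplying the expansions of two adjacent blocks gives
$$r(2h)\le2(1+C\sqrt h)\,r(h)+r(h)^2+Ch^{3/2}.$$
By induction, $r(h)\le4Ch^{3/2}$ for $h\le h_0$, where $h_0>0$ does not depend on $n$ or $L$. So the product over such a block, or over a single layer, has norm at most $1+C'\sqrt h$.

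Any interval of layers splits into $O(1/h_0)$ blocks of the largest admissible size and at most one block of each smaller dyadic size. Submultiplicativity completes the proof. ∎

*Proof of Theorem 4.3.* We use the series argument of [1, Proposition F.1]. Write $A^{(k)}_\ell=A_\ell-V_\ell/L$. Clipping gives $L^{-1}\sum_\ell\|V_\ell\|_{\rm op}^2\le\Lambda^2$ with $\Lambda=k\eta\tau$. Expanding the product and applying Cauchy–Schwarz gives
$$\|A^{(k)}_L\cdots A^{(k)}_1\|_{\rm op}\le\sum_{j\ge0}\frac{\Lambda^j}{\sqrt{j!}}\Big(L^{-j}\sum_{\ell_1<\dots<\ell_j}\prod_{i=0}^j\|S_{\ell_i,\ell_{i+1}}\|_{\rm op}^2\Big)^{1/2},$$
where $\ell_0=0$ and $\ell_{j+1}=L+1$.

The factors in each product are independent. By Lemma F.1 and Minkowski's inequality, the right-hand side has $L^4$ norm at most $\sum_j\Lambda^jC^{j+1}/j!$. It is also independent of $Y_0$ and $\xi$. Hence $\sup_{n,L}\mathbb E|f^{(k)}_{n,L}|^4<\infty$.

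Theorem 4.1(1) gives convergence in probability along every path, and this moment bound upgrades it to convergence in $\mathbb L_2$. ∎
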